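\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb}

\title{Parallel SGD with Accurate Local Solves on Identical Data:\\
$\sqrt{\kappa}$ Worst-Case Rounds on Two Nodes, $\kappa$ on Three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\def\grad{\nabla}
\def\fhat{\hat{f}}
\def\qed{\hfill$\square$}
\begin{document}
\maketitle

\begin{abstract}
We study the parallel SGD method of Mahajan, Keerthi, Sundararajan and Bottou for linear classifiers when all nodes hold the same data and solve their local problems accurately. With condition number $\kappa$, the worst-case number of rounds needed to halve the error is $\Theta(\sqrt\kappa)$ on two nodes and $\Theta(\kappa)$ on any fixed larger number of nodes. This holds for every Armijo--Wolfe line search with fixed parameters. The lower bounds use the smoothed hinge loss, and hold up to a logarithmic factor for the logistic loss.
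\end{abstract}

{\bf Introduction.}
Consider training a linear classifier on examples $(x_i,y_i)$, $y_i\in\{1,-1\}$, by minimizing
\[
f(w)=\frac\lambda2\|w\|^2+L(w),\qquad L(w)=\sum_i l(w\cdot x_i,y_i).
\]
Here $\lambda>0$, and $l$ is convex and continuously differentiable in its first argument. We say that $f$ has condition number at most $\kappa$ if $\grad f$ is $\kappa\lambda$-Lipschitz. We assume this throughout, with $\kappa\ge2$, and write $w^\star$ for the minimizer.

In the method of~\cite{mahajan2013} the examples are divided among $P$ nodes, and node $j$ has loss $L_j$. A round starts from a point $w$ with gradient $g=\grad f(w)$. Node $j$ runs $s$ epochs of SGD on
\begin{equation}
v\;\mapsto\;\frac\lambda2\|v\|^2+L_j(v)+\big(\grad L(w)-\grad L_j(w)\big)\cdot(v-w).
\label{local}
\end{equation}
A displacement that makes an angle of $\theta$ or more with $-g$ is replaced by $-g$. A convex combination $d$ of the displacements is then formed, and a line search picks $w'=w+td$ such that
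\begin{eqnarray}
\mbox{\small\bf Armijo:} & f(w')\le f(w)+\alpha t\,g\cdot d, \label{armijo}\\
\mbox{\small\bf Wolfe:} & \grad f(w')\cdot d\ge\beta\,g\cdot d, \label{wolfe}
\end{eqnarray}
where $0<\alpha<\beta<1$. The method converges linearly~\cite{mahajan2013}. The explicit rate in the companion paper~\cite{fadl} amounts to $O(\kappa^4\log(1/\epsilon))$ rounds. The experiments in~\cite{mahajan2013} show that more rounds are needed as $P$ grows.

How much can this guarantee be improved under favorable conditions? We give every node {\it the same data} and enough epochs to solve~(\ref{local}) accurately. There is then no variability between nodes, and~(\ref{local}) has the curvature of $f$ to within a factor $P$ everywhere. For least squares this gives a rate independent of $\kappa$. For general losses we find that the rate still depends on $\kappa$, and that the exponent jumps between $P=2$ and $P=3$.

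Earlier analyses do not settle this case. The bounds for the closely related DANE method~\cite{dane}, including its line search variant~\cite{yuan}, concern local losses scaled to the size of $L$. The communication lower bounds of~\cite{arjevani} need the nodes to differ. Lower bounds for other gradient-corrected methods~\cite{fedlin,scaffold} assume prescribed step sizes; an example in~\cite{scaffold} has identical clients, but only some take part in each round. On identical data the method is a generalized conditional gradient method~\cite{mine,bach}, and the usual argument for such methods gives $O(\kappa\log(1/\epsilon))$ rounds. We recall it in~(\ref{slowrate}) below. We know of no earlier $\sqrt\kappa$ guarantee for the method, and of no earlier lower bound for it on identical data.

{\bf Rounds Needed on Identical Data.}
Let $L_j=pL$ for all $j$, and put $q=1-p$. Identical data give $p=1/P$. We allow any $0<p<1$, which also covers multiplying the local losses by a factor smaller than $P$. Let $T_w(v)=L(w)+\grad L(w)\cdot(v-w)$. Up to a constant,~(\ref{local}) equals
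\begin{equation}
\fhat_w(v)=\frac\lambda2\|v\|^2+pL(v)+qT_w(v)
=pf(v)+q\Big[f(w)+g\cdot(v-w)+\frac\lambda2\|v-w\|^2\Big].
\label{model}
\end{equation}
Let $u=u(w)$ be its minimizer. A {\it run} is a sequence $w^0,w^1,\ldots$ in which each step has the form
\begin{equation}
w'=w+td,\quad d=z-w,\quad \|z-u\|\le\kappa^{-2}\|w-u\|,\quad t\ge0,\quad f(w')\le f(w).
\label{run}
\end{equation}
Subject to this, $z$ and $t$ may be chosen in any way, even with full knowledge of $f$. We write $\Delta_r=f(w^r)-f(w^\star)$.

Runs describe the method in the regime of Theorem 2 of~\cite{mahajan2013}. That theorem assumes that the output $z_j$ of node $j$ satisfies ${\mathbb E}\|z_j-u\|^2\le K_0a_0^s\|w-u\|^2$ with $a_0<1$. Take $s\ge\log(K_0\kappa^4PN/\gamma)/\log(1/a_0)$. By Markov's inequality, with probability at least $1-\gamma$ all outputs in the first $N$ rounds have the accuracy in~(\ref{run}). So do their convex combinations. We check below that such outputs pass the angle test whenever $\theta>\cos^{-1}(1/\kappa)$, the range used in that theorem.

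Our first result says that on two nodes the method is accelerated, although it has no momentum and keeps no memory between rounds.

{\bf Theorem 1.} Let $\frac12\le p<1$; this includes $P=2$. Let $\kappa\ge16/(q(1-\beta)^2)$ and
\[
N=\left\lceil\frac{8}{1-\beta}\sqrt{\frac{\kappa}{q\alpha}}\;\right\rceil .
\]
For every linear classification problem of condition number at most $\kappa$, every run that obeys~(\ref{armijo}) and~(\ref{wolfe}) satisfies $\Delta_{r+N}\le(1-\alpha(1-\beta)/8)\,\Delta_r$ for all $r$. Hence $O(\sqrt\kappa\log(1/\epsilon))$ rounds give $\Delta_r\le\epsilon\Delta_0$.

With a third node this fails, whatever line search is used. The next two theorems use losses that are functions of the margin $\xi=y\,w\cdot x$. The {\it smoothed hinge} is $0$ for $\xi\ge1$, $(1-\xi)^2/2$ for $0\le\xi\le1$, and $\frac12-\xi$ for $\xi\le0$. The {\it logistic loss} is $\log(1+e^{-\xi})$. The data sets we construct can be split into $P$ identical parts.

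{\bf Theorem 2.} Let $0<p<\frac12$; this includes every $P\ge3$. Let $0<\beta<1$. There is $c=c(p,\beta)>0$ such that, for all large $\kappa$, some smoothed hinge problem of condition number at most $\kappa$ has a starting point from which every run that obeys~(\ref{wolfe}) satisfies
\[
\Delta_r>\Delta_0/2\qquad\mbox{for all } r\le c\,\kappa .
\]
The same holds for the logistic loss with $r\le c\,\kappa/\log\kappa$.

Theorem 1 is also sharp, and dropping the line search conditions in favor of plain descent does not improve it.

{\bf Theorem 3.} Let $0<p<1$. There is $c=c(p)>0$ such that, for all large $\kappa$, some smoothed hinge problem of condition number at most $\kappa$ has a starting point from which every run satisfies
\[
\Delta_r>\Delta_0/2\qquad\mbox{for all } r\le c\sqrt\kappa .
\]
The same holds for the logistic loss with $r\le c\sqrt{\kappa/\log\kappa}$.

Together with~(\ref{slowrate}), the theorems determine the worst-case number of Armijo--Wolfe rounds needed to halve the error. For fixed $p,\alpha,\beta$ it is $\Theta(\sqrt\kappa)$ if $\frac12\le p<1$ and $\Theta(\kappa)$ if $p<\frac12$.

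Two comparisons, both for $z=u$, help to locate the cause. For least squares, $d\cdot\grad^2\!f\,d\le-g\cdot d/p$. Then~(\ref{wolfe}) forces $t\ge p(1-\beta)$, and~(\ref{basic}) below gives a rate independent of $\kappa$. For any loss,~(\ref{model}) gives $p\grad f(u)=-q(g+\lambda d)$, and $\|g+\lambda d\|\le\|g\|$ because $-g\cdot d\ge\lambda\|d\|^2$. So at $p=0.99$ the unit step divides the gradient norm by at least $99$, yet by Theorem 3 every rule that insists on descent can need $\Omega(\sqrt\kappa)$ rounds.

The proof of Theorem 1 tracks the lower bound $\min\fhat_w$ on $f(w^\star)$. A step of length $t$ lowers $f$ by a fraction of order $t$ of the gap between the two. We show that a short step also raises the lower bound, by a fraction of order $1/(\kappa t)$. Balancing these two kinds of progress is familiar from accelerated methods~\cite{nesterov,geometric,averaging}, which store a lower model explicitly. Here the new local function dominates the previous quadratic lower model by itself, because each example acts along one direction and $p\ge q$.

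In the examples for Theorems 2 and 3, the local solution overshoots badly in a few coordinates. This stops the line search early, and the step makes a fresh coordinate overshoot in the next round. Advancing along a chain of coordinates is a standard device in lower bounds~\cite{nesterov}. Trapping all Armijo--Wolfe steps at once is in the spirit of~\cite{asl}, which treats the gradient method on a nonsmooth function.

{\bf Proof of the Upper Bounds.}
Put $V(w)=\fhat_w(u)$ and $G=f(w)-V(w)$. The function $\fhat_w$ is $\lambda$-strongly convex with a $\kappa\lambda$-Lipschitz gradient. It lies below $f$ and agrees with $f$ to first order at $w$. Therefore
\[
G\ge f(w)-f(w^\star),\qquad G\ge\frac\lambda2\|w-u\|^2,\qquad G\ge\frac{\|g\|^2}{2\kappa\lambda}.
\]
By~(\ref{run}), $\fhat_w(z)\le V(w)+G/\kappa^3\le V(w)+G/2$. Also $\fhat_w(z)\ge f(w)+g\cdot d+\frac\lambda2\|d\|^2$. With $e=\grad\fhat_w(z)$, for which $\|e\|\le\kappa\lambda\|z-u\|$, we obtain
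\begin{equation}
-g\cdot d\ge\frac G2+\frac\lambda2\|d\|^2,\qquad \|e\|^2\le\frac{2\lambda G}{\kappa^2}.
\label{descent}
\end{equation}
In particular $-g\cdot d\ge\|g\|\|d\|/\sqrt{2\kappa}\ge\|g\|\|d\|/\kappa$, which is the claim about the angle test.

Assume $w\ne w^\star$. Condition~(\ref{wolfe}) gives $\kappa\lambda t\|d\|^2\ge(1-\beta)(-g\cdot d)$. With~(\ref{armijo}) and~(\ref{descent}),
\begin{equation}
t\ge\frac{1-\beta}{2\kappa},\qquad f(w)-f(w')\ge\frac{\alpha tG}{2}.
\label{basic}
\end{equation}
Thus, for every $p$, an Armijo--Wolfe run satisfies
\begin{equation}
\Delta_{r+1}\le\Big(1-\frac{\alpha(1-\beta)}{4\kappa}\Big)\Delta_r .
\label{slowrate}
\end{equation}
The improvement for $p\ge q$ comes from the next lemma, which uses the linearity of the classifier.

{\bf Lemma 1.} If $w'$ lies on the segment $[w,z]$, then $L(v)+T_{w'}(v)\ge T_w(v)+T_z(v)$ for all $v$.

{\it Proof.} Both sides are sums over examples, so consider a convex function $l$ of one variable. Fix $v$ and let $T_a=l(a)+l'(a)(v-a)$. Then
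\[
T_b-T_a=\big[l(b)-l(a)-l'(a)(b-a)\big]+(l'(b)-l'(a))(v-b),
\]
which is nonnegative when $b$ lies between $a$ and $v$. So $a\mapsto T_a$ is nondecreasing up to $v$ and nonincreasing afterwards. Hence $T_{w'}\ge\min(T_w,T_z)$. Convexity gives $l(v)\ge\max(T_w,T_z)$. Add the two inequalities. \qed

{\it Proof of Theorem 1.} Call a step {\it short} if $t\le(1-\beta)/4$. By~(\ref{basic}), any other step multiplies the error by at most $1-\alpha(1-\beta)/8$. It suffices to show that $N$ consecutive short steps halve the error.

Consider a short step and put $b=\grad L(w')-\grad L(w)$. By~(\ref{wolfe}),~(\ref{descent}) and the cocoercivity of $\grad L$,
\begin{equation}
b\cdot d\ge(1-\beta-2t)(-g\cdot d)\ge\frac{(1-\beta)G}{4},\qquad \|b\|^2\le\kappa\lambda t\,b\cdot d .
\label{bd}
\end{equation}
Expanding the quadratic $\frac\lambda2\|v\|^2+pT_z(v)+qT_w(v)$ around $z$ gives
\[
\fhat_{w'}(v)=\fhat_w(z)+e\cdot(v-z)+\frac\lambda2\|v-z\|^2+\Xi(v),\qquad
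\Xi=p(L-T_z)+q(T_{w'}-T_w).
\]
Since $p\ge q$ and $L\ge T_z$, Lemma 1 shows that $\Xi\ge0$. We also have $\Xi(v)\ge q(T_{w'}(v)-T_w(v))\ge q\,b\cdot(v-w')$. Hence $\Xi(v)\ge\mu q\,b\cdot(v-w')$ for every $\mu\in[0,1]$. Substitute this, use $z-w'=(1-t)d$, and minimize over $v$:
\[
V(w')-V(w)\ge\mu q(1-t)\,b\cdot d-\frac{\|e+\mu qb\|^2}{2\lambda}
\ge\mu q\,(1-t-\mu q\kappa t)\,b\cdot d-\frac{2G}{\kappa^2}.
\]
The second inequality uses~(\ref{descent}) and~(\ref{bd}). Take $\mu=(1-\beta)/(2\kappa t)$, which is at most $1$ by~(\ref{basic}). Then $1-t-\mu q\kappa t\ge\frac12$, and
\begin{equation}
V(w')-V(w)\ge\frac{q(1-\beta)^2G}{16\kappa t}-\frac{2G}{\kappa^2}\ge\frac{q(1-\beta)^2G}{32\kappa t},
\label{dual}
\end{equation}
by $t\le\frac14$ and the assumption on $\kappa$.

Suppose that $N$ short steps, numbered from $0$, leave $\Delta_N>\Delta_0/2$. Let $G_r$ be the value of $G$ at $w^r$, and let $D_r=\Delta_r-\Delta_{r+1}$. By~(\ref{dual}) the $G_r$ decrease, and by~(\ref{basic}) and~(\ref{dual}),
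\[
\frac1{G_{r+1}}-\frac1{G_r}\ge\frac{V(w^{r+1})-V(w^r)}{G_r^2}\ge\frac{q\alpha(1-\beta)^2}{64\kappa D_r}.
\]
Now $1/G_N<2/\Delta_0$ and $\sum_{r<N}D_r<\Delta_0/2$. Summing and applying Cauchy--Schwarz,
\[
N^2\le\Big(\sum_{r<N}D_r\Big)\Big(\sum_{r<N}\frac1{D_r}\Big)<\frac{64\kappa}{q\alpha(1-\beta)^2}.
\]
This contradicts the choice of $N$. \qed

{\bf Proof of the Lower Bounds.}
Take $\lambda=1$. A {\it ramp} is a convex, continuously differentiable function $h$ with $h=0$ on $(-\infty,0]$ and $h'=1$ on $[1,\infty)$. Put $H_\omega(\xi)=\omega h(\xi/\omega)$. A {\it template} is a function
\[
F(w)=\tfrac12\|w\|^2+a\cdot w+\sum_i n_i\,h(a_i\cdot w+b_i),\qquad n_i>0,
\]
with finitely many terms and an {\it idle} last coordinate, in which $a$ and all $a_i$ vanish. Put $\Lambda=\|\sum_in_ia_ia_i^T\|$ and $A=\sum_in_i\|a_i\|$. Our templates work for every ramp, with coefficients that do not depend on it. The next lemma turns them into data sets.

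{\bf Lemma 2.} Fix the coefficients of a template, a bounded set $\Omega$, a number $0<\tau\le A$, an integer $P$, and one of the two losses. There are a ramp and a data set made of $P$ identical parts whose objective $f$, after a translation and rescaling, satisfies
\begin{equation}
\|\grad f-\grad F\|\le\tau/2\quad\mbox{on }\Omega .
\label{close}
\end{equation}
The condition number is at most $2+W\Lambda$, where $W=1$ for the smoothed hinge and $W=2\log(4A/\tau)$ for the logistic loss. The translation and rescaling preserve runs,~(\ref{wolfe}) and error ratios.

{\it Proof.} Write $l$ for the loss as a function of the margin. For the smoothed hinge, $h(\xi)=l(1-\xi)$ is a ramp with curvature at most $1$. For the logistic loss, let $\tilde h(\xi)=l(W(\frac12-\xi))/W$. Its curvature is at most $W$, and $\delta=\tilde h'(0)=1-\tilde h'(1)\le e^{-W/2}$. Define the ramp $h$ by clipping $(\tilde h'-\delta)/(1-2\delta)$ to $[0,1]$ and integrating. Then $|h'-\tilde h'|\le\delta$, so replacing $h$ by $\tilde h$ changes $\grad F$ by at most $\tau/4$. In both cases all nonlinear loss terms are now positive multiples of terms $l(a'\cdot w+b')$.

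We make three further changes, in order. Let $\bar w=w+J\mathbf e$, where $\mathbf e$ is the idle unit vector and $J$ is large. First replace each $a'\cdot w+b'$ by
\[
(a'+b'\mathbf e/J)\cdot\bar w=a'\cdot w+b'+b'(\mathbf e\cdot w)/J .
\]
The remaining terms are $\frac12\|\bar w\|^2+\bar a\cdot\bar w$ plus a constant, with $\bar a=a-J\mathbf e$. Second, since $l'(0)\ne0$, we can replace $\bar a\cdot\bar w$ by $n\,l(\bar a\cdot\bar w/(n\,l'(0)))$ with $n$ large. Third, perturb all weights to rational numbers. Each change can be made to have arbitrarily small effect on the gradient over $\Omega$. The same is true of the global curvature bound given by $\sup l''$ times the norm of the weighted second moment matrix of the feature vectors.

We now have a weighted classification objective $f$ in $\bar w$. The objective $R^2f(\bar w/R)$ has the same regularizer and condition number, and its weights are multiplied by $R^2$. Choose $R$ so that they are integer multiples of $P$, and use them as multiplicities. The last claim follows from the second form of~(\ref{model}). \qed

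Both templates have the form
\[
F(w)=\tfrac12\|w\|^2+B\sum_{k=1}^M\phi(w_k)+S(w),\qquad
\phi(\xi)=-p\xi+H_\tau(\xi-\tau)+p^{-1}H_\tau(-\xi-\tau).
\]
Here $w_{M+1}$ is idle, $pB\ge20$, $\tau\le1/100$, and $|\partial_kS|\le1$ for $1\le k\le M$. The slope of $\phi$ is $-p-1/p$ on $(-\infty,-2\tau]$, $-p$ on $[-\tau,\tau]$, and $q$ on $[2\tau,\infty)$. Thus $\phi\ge-2p\tau$, and
\begin{equation}
|\phi'(\xi_0)|\le1,\qquad \phi(\xi_0+\xi)-\phi(\xi_0)\ge q\xi-3\tau\qquad(\xi_0\ge-\tau,\ \xi\ge0).
\label{phi}
\end{equation}
From now on $u$ denotes the local minimizer at $w$ for the template $F$.

{\bf Lemma 3.} Let $1\le k\le M$, $w_k\ge-\tau$ and $e_k=-p\,\partial_kS(u)-q\,\partial_kS(w)$. Then $-2\tau\le u_k\le\max(2\tau,e_k)\le1$. If also $w_k\le\tau$, then $u_k\ge e_k$.

{\it Proof.} We have $|e_k|\le1$, and optimality of $u$ reads $u_k=e_k-B\,[p\phi'(u_k)+q\phi'(w_k)]$. If $u_k\ge2\tau$, the bracket is at least $pq-qp=0$. If $w_k\le\tau$, it is at most $pq-qp=0$. If $u_k\le-2\tau$, it is at most $-p^2-1+q^2=-2p$, which would make $u_k$ positive. \qed

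Let $f$ be given by Lemma 2, and start at $w^0=0$ in the template's coordinates. In both constructions $\Omega$ is a box of diameter $O(\sqrt M)$, and $1/\tau=O(M)$. We will take $M$ to be at most a small constant times $\kappa$. Suppose $w,u\in\Omega$. By~(\ref{model}) and~(\ref{close}), the local function of $f$ has gradient norm at most $\tau/2$ at $u$, so its minimizer is within $\tau/2$ of $u$. Every $z$ allowed by~(\ref{run}) therefore satisfies
\begin{equation}
\|z-u\|\le\tau/2+\kappa^{-2}(\operatorname{diam}\Omega+\tau/2)\le\tau .
\label{zu}
\end{equation}
Put $E(w)=f(w)-B\sum_{k=1}^M\phi(w_k)$. By~(\ref{close}),
\begin{equation}
|\partial_kE(w)|\le2\qquad(w\in\Omega,\ |w_k|\le\tfrac12,\ 1\le k\le M+1).
\label{E}
\end{equation}
Moving each of $w_1,\ldots,w_M$ from $0$ to $\tau$ then shows that
\begin{equation}
\Delta_0\ge(pB-2)\tau M\ge0.9\,pB\tau M .
\label{gap}
\end{equation}

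{\it Proof of Theorem 2.} Set
\[
\rho=\frac{q-p}{16},\qquad B=\frac{20}{p(1-\beta)},\qquad \tau=\frac{\rho^2}{2BM},\qquad \eta=\frac{8\tau^2}{\rho}.
\]
Then $0<\rho<1/16$, $B>40$ and $M\eta\le\rho\tau/8$. Let $\Omega=[-1,1]^{M+1}$ and
\[
S(w)=\sum_{k=1}^M\Big[pw_k+H_{\rho\tau/2}\big(\rho w_{k-1}-w_k-\rho\tau/4\big)\Big],
\]
where $w_0$ stands for the constant $\tau$. Let $A_k(w)\in[0,1]$ be the slope of the $k$-th ramp, and $A_{M+1}=0$. Then $\partial_kS=p-A_k+\rho A_{k+1}\in[-1,1]$.

We claim that for $r\le M$ the iterate $w=w^r$ satisfies
\begin{equation}
\tau-r\eta\le w_k\le8\tau+r\eta\quad(k\le r),\qquad |w_k|\le r\eta\quad(k>r).
\label{inv}
\end{equation}
This is true for $r=0$. Assume it for some $r<M$, and put $m=r+1$.

{\it The direction.} The argument of the $k$-th ramp is at least $\rho\tau(\frac78-\frac18-\frac14)=\rho\tau/2$ for $k=m$. It is at most $\rho\tau(\frac18+\frac18-\frac14)=0$ for $k>m$, and at most $9\rho\tau-\frac78\tau<0$ for $k<m$. So $A_m(w)=1$ and all other $A_k(w)$ vanish. In Lemma 3,
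\[
e_k=-p+pA_k(u)+qA_k(w)-\rho\,[pA_{k+1}(u)+qA_{k+1}(w)].
\]
Hence $e_k\le0$ for $k\ne m$, while $e_m\ge q-p-\rho=15\rho$. This is where $p<q$ is needed. Lemma 3 and $u_{M+1}=0$ give $15\rho\le u_m\le1$, and $|u_k|\le2\tau$ for $k\ne m$. By~(\ref{zu}),
\[
d_m\ge12\rho,\qquad |d_k|\le12\tau\quad(k\ne m).
\]

{\it The step.} Let $\psi(\xi)=f(w+\xi d/d_m)$. For $0\le\xi\le8\tau$, each coordinate other than $w_m$ moves by at most $\eta$, and all coordinates stay in $[-\tau,9\tau]$. By~(\ref{phi}) and~(\ref{E}),
\[
|\psi'(\xi)-B\phi'(w_m+\xi)|\le2+M(B+2)\tau/\rho\le3\qquad(0\le\xi\le8\tau).
\]
So $\psi(8\tau)-\psi(0)\ge B(8q-3)\tau-24\tau>0$. Since $\psi$ is convex, the accepted step has $\xi<8\tau$. If it had $w_m+\xi\le\tau$, then
\[
\psi'(\xi)-\beta\psi'(0)\le-(1-\beta)pB+6<0,
\]
contrary to~(\ref{wolfe}). Thus $w_m+\xi>\tau$, and~(\ref{inv}) holds for $r+1$.

{\it The error.} Let $r\le M/8$. By~(\ref{inv}),~(\ref{E}), $\phi\ge-2p\tau$ and $r\eta\le\tau/128$,
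\[
f(0)-f(w^r)\le pB\tau\Big(2r+\frac M{128}\Big)+2\tau\Big(9r+\frac{M+1}{128}\Big)\le0.41\,pB\tau M .
\]
By~(\ref{gap}) this is less than $\Delta_0/2$. Finally, $\Lambda\le2B/(p\tau)+8/(\rho\tau)=O(M)$ and $A/\tau=O(M^2)$. Lemma 2 allows $M$ of order $\kappa$ for the smoothed hinge, and of order $\kappa/\log\kappa$ for the logistic loss. \qed

{\it Proof of Theorem 3.} Steps may now be arbitrarily short. We add a coordinate $w_0$ that acts as a clock and decides which coordinates overshoot. Set
\[
K=\frac{100}{q^2},\quad Z=70K,\quad X=Z\sqrt M,\quad \tau=\frac1{16K^2M},\quad \omega=4K\tau,\quad B=\frac{15X^2}{pq^2}.
\]
Let $\Omega=[0,2X]\times[-1,1]^{M+1}$. The clock reading is $\chi=w_0/(\omega\sqrt M)$, and
\[
S(w)=-Xw_0+\omega\sum_{k=1}^M\Big[h\big(\chi-k+3-w_k/\omega\big)+h\big(\chi-k-1+w_k/\omega\big)\Big].
\]
Let $A_k,\bar A_k\in[0,1]$ be the slopes of these two ramps. Then $\partial_kS=\bar A_k-A_k$, and $-X\le\partial_0S\le-X+2\sqrt M$.

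Call $w$ {\it good} if $0\le\chi<M$, $|w_{M+1}|\le\tau$, and, for $1\le k\le M$,
\[
-\tau\le w_k\le\omega,\qquad\mbox{with } w_k\le\tau \mbox{ whenever } \chi<k .
\]
The origin is good. Call $k\in\{1,\ldots,M\}$ {\it live} at $w$ if $k-4<\chi<k+3$. At most seven indices are live.

{\it The direction at a good point.} Optimality gives $X-2\sqrt M\le u_0\le X$ and $u_{M+1}=0$. Lemma 3 gives $|u_k|\le1$ for the other coordinates. At $u$, every ramp of $S$ has argument at least $(Z-3)/\omega-M-1\ge1$. Thus $\partial_kS(u)=0$ for $1\le k\le M$, and
\[
e_k=q\,(A_k(w)-\bar A_k(w)).
\]
If $k$ is not live, then $A_k(w)=0$ or $\bar A_k(w)=1$, so $e_k\le0$. The live index $m=\lfloor\chi\rfloor+1$ has $A_m(w)=1$, $\bar A_m(w)=0$ and $w_m\le\tau$. Lemma 3 and~(\ref{zu}) now give
\[
64K\sqrt M\le d_0\le X+1,\qquad d_m\ge q/2,\qquad -2\omega\le d_k\le2\quad(k\ge1),
\]
and $|d_k|\le2\omega$ when $k\ge1$ is not live.

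{\it The step.} Let $\bar t=K\tau$, so that $2\omega\bar t=\tau/(2M)$. For $0\le t\le\bar t$, the point $w+td$ lies in $\Omega$, and its coordinates other than $w_0$ are at most $\frac12$ in absolute value. There $\partial_0E\ge-X-1$. With~(\ref{E}), the slope of $E$ along $d$ is at least $-(X+1)^2-4(M+1)\ge-3X^2$. Hence
\begin{equation}
E(w+td)-E(w)\ge-3X^2\bar t=-20\,pB\tau\qquad(0\le t\le\bar t).
\label{Edrop}
\end{equation}
Apply~(\ref{phi}) to the terms $\phi(w_k)$ at $t=\bar t$. The term $k=m$ rises by at least $q^2\bar t/2-3\tau=47\tau$. Each other live term falls by at most $3\tau$, and the remaining terms fall by at most $\tau/2$ in total. Therefore $f(w+\bar td)-f(w)\ge28B\tau-20pB\tau>0$. By convexity, the accepted step has $t<\bar t$.

{\it The iterates stay good.} A step from a good point raises $\chi$ by an amount between $16t/\tau$ and $Z/2$. It keeps $|w_{M+1}|\le\tau$, because $t<1$ and $|z_{M+1}|\le\tau$. For $1\le k\le M$, it lowers $w_k$ by at most $\tau/(2M)$. If $k$ is not live, it also raises $w_k$ by at most $\tau/(2M)$. If $k$ is live, it raises $w_k$ by at most $2t$. This is at most $2K\tau$, and also at most $\tau/8$ times the increase in $\chi$.

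Suppose $w^0,\ldots,w^{r-1}$ are good and $r\le M/Z$. At $w^r$ we have $0\le\chi\le M/2$ and $w_k\ge-\tau/2$. If $\chi<k$, the steps at which $k$ was live have raised $\chi$ by at most $4$ in total, so $w_k\le\tau/2+\tau/2=\tau$. In general, those steps other than the last have raised $\chi$ by at most $7$, so $w_k\le\tau/2+7\tau/8+2K\tau\le\omega$. Thus $w^r$ is good.

{\it The error.} Let $r\le M/Z$. At most $7r$ indices were live during the first $r$ steps, and the others have $|w_k|\le r\tau/(2M)$. So $\sum_k\phi(w_k)\ge-15p\tau r$ at $w^r$. By~(\ref{Edrop}) and~(\ref{gap}),
\[
f(0)-f(w^r)\le35\,pB\tau r<\Delta_0/2 .
\]
Finally, $\Lambda\le2B/(p\tau)+2/\omega=O(M^2)$ and $A/\tau=O(M^3)$. Lemma 2 allows $M$ of order $\sqrt\kappa$ for the smoothed hinge, and of order $\sqrt{\kappa/\log\kappa}$ for the logistic loss. \qed

{\bf Conclusion and discussion.}
On identical data with accurate local solves, the guarantee of~\cite{mahajan2013} improves to order $\sqrt\kappa$ rounds per halving on two nodes and to order $\kappa$ on three or more. No Armijo--Wolfe line search improves either exponent.

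The results have the following limits.
(a) They concern this method, not the communication needed by all methods: a node holding a copy of the data could solve the problem alone.
(b) They assume the accuracy in~(\ref{run}), so they say nothing about very small $s$.
(c) The lower bounds use a specially chosen starting point and many repeated examples. Their constants are small, and they carry no factor $\log(1/\epsilon)$.
(d) Theorem 1 covers the squared hinge loss used in the experiments of~\cite{mahajan2013}, but our examples need a loss of bounded slope. Whether the squared hinge admits a rate independent of $\kappa$ on identical data remains open.

\begin{thebibliography}{99}
\bibitem{mahajan2013}
D.~Mahajan, S.~S.~Keerthi, S.~Sundararajan, and L.~Bottou, ``A parallel SGD method with strong convergence,'' arXiv:1311.0636, 2013.

\bibitem{fadl}
D.~Mahajan, N.~Agrawal, S.~S.~Keerthi, S.~Sundararajan, and L.~Bottou, ``An efficient distributed learning algorithm based on effective local functional approximations,'' arXiv:1310.8418.

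\bibitem{dane}
O.~Shamir, N.~Srebro, and T.~Zhang, ``Communication efficient distributed optimization using an approximate Newton-type method,'' in {\em ICML}, 2014.

\bibitem{yuan}
X.-T.~Yuan and P.~Li, ``On convergence of distributed approximate Newton methods: Globalization, sharper bounds and beyond,'' {\em JMLR}, 2020.

\bibitem{arjevani}
Y.~Arjevani and O.~Shamir, ``Communication complexity of distributed convex learning and optimization,'' in {\em NIPS}, 2015.

\bibitem{fedlin}
A.~Mitra, R.~Jaafar, G.~J.~Pappas, and H.~Hassani, ``Linear convergence in federated learning: Tackling client heterogeneity and sparse gradients,'' in {\em NeurIPS}, 2021.

\bibitem{scaffold}
Z.~Tovmasyan, S.~Hanzely, E.~Shulgin, P.~Richt\'arik, and S.~U.~Stich, ``SCAFFOLD under Hessian similarity: Sharp convergence rates,'' arXiv:2610.35663, 2026.

\bibitem{mine}
H.~Mine and M.~Fukushima, ``A minimization method for the sum of a convex function and a continuously differentiable function,'' {\em J. Optim. Theory Appl.}, 1981.

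\bibitem{bach}
F.~Bach, ``Duality between subgradient and conditional gradient methods,'' {\em SIAM J. Optim.}, 2015.

\bibitem{nesterov}
Y.~Nesterov, {\em Introductory Lectures on Convex Optimization}. Kluwer, 2004.

\bibitem{geometric}
S.~Bubeck, Y.~T.~Lee, and M.~Singh, ``A geometric alternative to Nesterov's accelerated gradient descent,'' arXiv:1506.08187, 2015.

\bibitem{averaging}
D.~Drusvyatskiy, M.~Fazel, and S.~Roy, ``An optimal first order method based on optimal quadratic averaging,'' {\em SIAM J. Optim.}, 2018.

\bibitem{asl}
A.~Asl and M.~L.~Overton, ``Analysis of the gradient method with an Armijo--Wolfe line search on a class of nonsmooth convex functions,'' arXiv:1711.08517, 2017.
\end{thebibliography}

\end{document}
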